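# When Gaussian networks avoid the curse of dimensionality on well-conditioned smooth functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian-radial-basis-function networks; Model complexity; Lower bounds; Variation norms; Curse of dimensionality; Tractability of approximation

## Abstract

The number of Gaussian units needed to approximate a given function of $d$ variables is estimated from above and below. The functions considered are $f=e^{-V}$, where $V$ is real or complex with bounded Hessian and $|f|^2$ is a probability density satisfying a Poincaré inequality, both with constants independent of $d$. Let $\delta$ be the mean square distance, per variable, from $\nabla V$ to the gradients of quadratic polynomials. For every fixed relative $\mathcal L^2$-error in $(0,1)$, the number of units lies between $(2d)^{-1}\exp(c\delta^7d)$ and $\exp(C\delta\log(2+1/\delta)d)$. The Gaussians may have arbitrary covariance matrices, complex if $V$ is complex. The lower bound allows unrestricted weights, and it remains valid when each unit applies its own activation function to its own quadratic polynomial. Consequently, within this class, networks of subexponential size exist exactly when $\delta\to0$, and exactly when the Maurey–Jones–Barron theorem supplies them. For real $V$, a corresponding criterion is proven for radial units with varying widths.

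## 1. Introduction

Linear combinations of Gaussians are dense in $\mathcal L^2(\mathbb R^d)$, and for fixed $d$ much is known about their rates of approximation [5,9,14]. In high dimension a more basic question comes first: which functions can be approximated at all without exponentially many units?

Kainen, Kůrková, and Sanguineti [11] approached this question through variation norms. They represented Bessel potentials as integrals of Gaussians and applied the Maurey–Jones–Barron theorem. The resulting error bound is $n^{-1/2}$ times a Bessel norm times an explicit function of $d$, and it gives tractability on unit balls of Bessel norms for the absolute error. It does not say which smooth functions admit small networks of small *relative* error. Lower bounds on variation, such as those in [13], do not settle this either. They force the weights to be large, but a few units with large, nearly cancelling weights might still suffice.

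Several lower bounds apply to the number of units itself. Counting arguments [14] show that a Sobolev ball contains a hard function, without identifying one. The explicit hard functions for perceptron networks in [4,7] depend on a single quadratic form, so they are not hard for units that can compute such forms. For Gaussian units, the strongest results come from quantum optics. Cottier and Chabaud [3] and Reardon-Smith [18] treated Gaussians of one fixed width. Wei, Wu, Liu, and Liu [19] allowed arbitrary covariances and proved robust exponential lower bounds for tensor powers of any fixed non-Gaussian function. Theirs is the closest earlier result. These bounds concern product functions. A bound without product structure was obtained in [15] for the fermionic analogue of the problem.

In this paper, the question is answered for a general class with no product structure. It consists of the functions $f=e^{-V}$ for which the Hessian of $V$ has norm at most one and the probability density $|f|^2$ has Poincaré constant at most $\kappa$. Up to dilation and normalization, it contains every strongly log-concave $C^2$ function of bounded condition number, and the products of such functions with oscillating factors whose phase has comparably bounded Hessian. Put
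$$\delta=\frac1d\min_{\deg Q\le2}\int|\nabla V-\nabla Q|^2\,|f|^2\,dx .$$
We prove that the least number $n$ of Gaussians with arbitrary covariances giving relative error $\varepsilon\in(0,1)$ satisfies
$$\frac1{2d}\exp\big(c\,\delta^7d\big)\ \le\ n\ \le\ \exp\big(C\,\delta\log(2+1/\delta)\,d\big), \tag{1}$$
where $c,C>0$ depend only on $\kappa$ and $\varepsilon$. The upper bound uses translates of one Gaussian, which is real when $V$ is real. The lower bound holds for arbitrary weights, and for radial or elliptical units with arbitrary profiles. So a function in this class escapes the curse of dimensionality only by being nearly Gaussian, in the sense that $\delta$ is small. We deduce a converse to the Maurey–Jones–Barron theorem on the exponential scale, and a criterion for the radial networks of [11].

The algebraic idea behind the lower bound comes from arithmetic complexity. The derivatives of a function of a quadratic polynomial, restricted to a subspace of small dimension, span few dimensions. This is the method of affine projections of partial derivatives of Garg, Kayal, and Saha [8], a relative of Kayal's shifted derivatives [12]. Our task is to make it stable under errors comparable to the norm of the function. Near a typical point $x$, the function $f$ resembles the exponential of a linear function, so its local Hermite coefficients resemble tensor powers of $\nabla V(x)$. Once the affine part of $\nabla V$ is removed, these tensors decorrelate too quickly to lie near a space of small dimension.

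Section 2 fixes notation and collects auxiliary facts. Section 3 proves a lower bound in Gaussian space for exponents with small Hessian. Section 4 extends it to the whole class by localization. Section 5 contains the upper bounds. Section 6 derives the criteria for avoiding the curse of dimensionality and gives examples.

## 2. Approximation by Gaussian networks

Functions are complex-valued, and inner products are linear in the first argument. We write $|\cdot|$ for the Euclidean norm of vectors and tensors. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. A *quadratic* is a polynomial of degree at most two.

We use three sets of computational units in $\mathcal L^2=\mathcal L^2(\mathbb R^d)$:

- $G$ is the set of radial Gaussians $e^{-b|x-y|^2}$ with $b>0$ and $y\in\mathbb R^d$.
- $G^*$ is the set of all $e^{Q}\in\mathcal L^2$, where $Q$ is a complex quadratic.
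- $\mathcal U$ is the set of all $\sigma(q)e^{Q}\in\mathcal L^2$, where $\sigma:\mathbb R\to\mathbb C$ is Borel, $q$ is a real quadratic, and $Q$ is a complex quadratic with $\operatorname{Re}Q$ bounded above.

Thus $G\subset G^*\subset\mathcal U$, and $\mathcal U$ contains every square-integrable radial or elliptical basis function. For a set $F$ of units, $\operatorname{span}_nF$ is the set of linear combinations of $n$ of them. The *model complexity* of a function $f$ of norm one is
$$n_\varepsilon(f,F)=\min\Big\{n\ge1:\ \inf_{g\in\operatorname{span}_nF}\|f-g\|_{\mathcal L^2}\le\varepsilon\Big\}.$$
The *variation* $\|h\|_F$ is the Minkowski functional of the closed absolutely convex hull of the normalized elements of $F$. The Maurey–Jones–Barron theorem (see [2,11]) states that
$$\inf_{g\in\operatorname{span}_nF}\|h-g\|_{\mathcal L^2}\le n^{-1/2}\|h\|_F. \tag{2}$$

A probability measure $\mu$ has *Poincaré constant at most* $\kappa$ if $\operatorname{Var}_\mu h\le\kappa\,\mathbb E_\mu|\nabla h|^2$ for all Lipschitz $h$. Such a measure has moments of all orders. The next lemma collects consequences of the theorems of Bakry–Émery and Otto–Villani; see [1, Chapters 4, 5, 9] and [17].

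**Lemma 2.1.** *Let $\pi$ be a probability measure with density $e^{-U}$, where $D^2U\succeq aI$ and $a>0$.*

(i) *The Poincaré constant of $\pi$ is at most $1/a$.*

(ii) *If $h$ is $L$-Lipschitz and $p\ge1$, then $\|h-\mathbb E_\pi h\|_{\mathcal L^p(\pi)}\le CL\sqrt{p/a}$ with an absolute constant $C$.*

(iii) *Every probability measure $\pi'$ with a positive $C^1$ density and finite second moments has a coupling $(\xi',\xi)$ with $\pi$ such that $\mathbb E|\xi-\xi'|^2\le a^{-2}\,\mathbb E_{\pi'}|\nabla\log(d\pi'/d\pi)|^2$.*

For $\kappa\ge1$, let $\mathcal A_d(\kappa)$ be the set of functions $f=e^{-V}$, with $V\in C^2(\mathbb R^d;\mathbb C)$, such that

- $\|D^2V(x)\|\le1$ for all $x$, and
- $\mu=|f|^2dx$ is a probability measure with Poincaré constant at most $\kappa$.

We call these functions *well conditioned*. Any other bound on the Hessian can be reduced to one by a dilation, which does not change model complexity. By Lemma 2.1(i), the Poincaré condition holds if $\operatorname{Re}D^2V\succeq I/(2\kappa)$, but convexity is not assumed. Define
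$$\delta(f)=\frac1d\min_Q\mathbb E_\mu|\nabla V-\nabla Q|^2,$$
where $Q$ ranges over complex quadratics. The Poincaré inequality applied to $\nabla V$ gives $\delta(f)\le\kappa$.

**Lemma 2.2.** *Let $f\in\mathcal A_d(\kappa)$ and $A=\mathbb E_\mu D^2V$. Then*
$$\mathbb E_\mu\operatorname{Re}\nabla V=0,\qquad \mathbb E_\mu|\operatorname{Re}\nabla V|^2\le d/2,\qquad I/(2\kappa)\preceq\operatorname{Re}A\preceq I.$$
*For every complex matrix $A'$ and vector $c'$,*
$$\|A-A'\|_{HS}^2\le2\,\mathbb E_\mu|\nabla V-A'x-c'|^2.$$

**Proof.** Put $u=2\operatorname{Re}\nabla V$. Integration by parts gives $\mathbb E_\mu\nabla h=\mathbb E_\mu[hu]$ for Lipschitz $h$. Taking for $h$ the constant one and the components of $u$, we get $\mathbb E_\mu u=0$ and $\mathbb E_\mu uu^T=2\operatorname{Re}A\preceq2I$. For a real unit vector $e$, the choice $h=e\cdot(x-\mathbb E_\mu x)$ and the Cauchy–Schwarz inequality give $1\le2\kappa\,e^T(\operatorname{Re}A)e$. Finally, $|\mathbb E_\mu\nabla h|^2=|\mathbb E_\mu[hu]|^2\le2\mathbb E_\mu|h|^2$. Apply this to each component of $\nabla V-A'x-c'$. □

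Let $\gamma$ be the standard Gaussian measure and $\operatorname{Sym}^j$ the space of symmetric tensors in $(\mathbb C^d)^{\otimes j}$. The Hermite expansion [10] is a unitary map $h\mapsto(h_j)_{j\ge0}$ from $\mathcal L^2(\gamma)$ onto $\bigoplus_j\operatorname{Sym}^j$. When $h$ has square-integrable derivatives, $h_j=(j!)^{-1/2}\mathbb E_\gamma\nabla^jh$. If $x,x'$ are standard Gaussian vectors with correlation $\rho$, then
$$\mathbb E\,h(x)\overline{h(x')}=\sum_j\rho^j|h_j|^2,\qquad \mathbb E_\gamma|\nabla h|^2=\sum_jj\,|h_j|^2. \tag{3}$$

## 3. Lower bounds in Gaussian space

In this section, norms and inner products of functions are those of $\mathcal L^2(\gamma)$, and $C$ denotes absolute constants. Let $\mathcal U_\gamma$ be the set of functions $\sigma(q)e^Q\in\mathcal L^2(\gamma)$, where $\sigma$ and $q$ are as before and $Q$ is a complex quadratic with $\operatorname{Re}Q(x)-|x|^2/4$ bounded above.

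Given $\tau\in(0,1/2]$, put $a=\sqrt{1-\tau}$ and $b=\sqrt\tau$. If $g\in\mathcal L^2(\gamma)$, then for every $x$ the function $v\mapsto g(ax+bv)$ belongs to $\mathcal L^2(\gamma)$, because $N(ax,\tau I)$ has bounded density with respect to $\gamma$. Denote its Hermite coefficients by $g_j(x)\in\operatorname{Sym}^j$. These *local coefficients* satisfy
$$\langle h,g\rangle=\sum_j\mathbb E_\gamma\langle h_j(x),g_j(x)\rangle. \tag{4}$$

The next proposition states the only property of networks that the lower bound uses.

**Proposition 3.1.** *Let $g\in\operatorname{span}_n\mathcal U_\gamma$, and let $L\subseteq\mathbb R^d$ be a subspace of dimension at most $s$. Then the tensors $g_j(x)$, $x\in L$, span a space of dimension at most*
$$R_j=n\,(dj+1)\binom{s+j}{j}.$$

**Proof.** It suffices to treat one unit $g=\sigma(q)e^Q$. For $\omega\in\mathbb R$, write $Q(y)+i\omega q(y)=\frac12y^TB_\omega y+c_\omega^Ty+\text{const}$. Since $\operatorname{Re}B_\omega\preceq I/2$, the number $D(\omega)=\det(I-\tau B_\omega)$ is nonzero. The convolution of $g^\omega=e^{Q+i\omega q}$ with $N(0,\tau I)$ is a constant multiple of $e^{P_\omega}$, where
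$$P_\omega(y)=\tfrac12y^TB_\omega(I-\tau B_\omega)^{-1}y+c_\omega^T(I-\tau B_\omega)^{-1}y.$$
Hence $g^\omega_j(x)$ is a scalar multiple of
$$D(\omega)^j\,\big(e^{-P_\omega}\nabla^je^{P_\omega}\big)(ax). \tag{5}$$
The tensor $e^{-P_\omega}\nabla^je^{P_\omega}$ is a sum of products of at most $j$ factors, each equal to $\nabla P_\omega$ or $D^2P_\omega$. By Cramer's rule, the coefficients of $D(\omega)P_\omega$ are polynomials in $\omega$ of degree at most $d$. So (5) is a polynomial of degree at most $dj$ in $\omega$ and at most $j$ in $x$. Its restriction to $\mathbb R\times L$ has at most $(dj+1)\binom{s+j}j$ tensor coefficients. Let $S$ be their span.

Let $H$ be the Hermite polynomial corresponding to a tensor in $\operatorname{Sym}^j$ orthogonal to $S$, and fix $x\in L$. Consider the finite complex measure
$$d\nu(v)=e^{Q(ax+bv)}\,\overline{H(v)}\,d\gamma(v).$$
Since $g_j^\omega(x)\in S$, we have $\int e^{i\omega q(ax+bv)}d\nu=0$ for every $\omega$. Therefore the image of $\nu$ under $v\mapsto q(ax+bv)$ is zero. The function $\sigma(q(ax+bv))$ is $|\nu|$-integrable by the Cauchy–Schwarz inequality, so its $\nu$-integral vanishes. This proves that $g_j(x)\in S$. □

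Averaging over random subspaces turns this dimension count into an inequality.

**Proposition 3.2.** *Let $\theta,\theta'$ be independent and uniform on the unit sphere of $\mathbb R^s$, and put $\rho=\theta\cdot\theta'$. Given $\rho$, let $x,x'$ be standard Gaussian vectors in $\mathbb R^d$ with correlation $\rho$. For every $g\in\operatorname{span}_n\mathcal U_\gamma$ and $Z\in\mathcal L^2(\gamma;\operatorname{Sym}^j)$,*
$$\big|\mathbb E_\gamma\langle Z(x),g_j(x)\rangle\big|\le\|g\|\,\Big(R_j\,\mathbb E|\langle Z(x),Z(x')\rangle|^2\Big)^{1/4}.$$

**Proof.** Let $T$ be a $d\times s$ matrix with independent standard normal entries. We may take $x=T\theta$ and $x'=T\theta'$. Fix $T$, let $\Pi$ be the orthogonal projection onto the span of the tensors $g_j(T\theta)$, and put $\Gamma=\mathbb E_\theta\,Z(T\theta)Z(T\theta)^*$. Then
$$\big|\mathbb E_\theta\langle Z,g_j\rangle\big|^2\le\mathbb E_\theta|g_j|^2\cdot\operatorname{tr}(\Pi\Gamma)\le\mathbb E_\theta|g_j|^2\cdot R_j^{1/2}\|\Gamma\|_{HS},$$
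by Proposition 3.1. Moreover, $\|\Gamma\|_{HS}^2=\mathbb E_{\theta,\theta'}|\langle Z(x),Z(x')\rangle|^2$. Take square roots, average over $T$, and use Hölder's inequality and (4). □

We next describe tensors that resemble a power of a unit vector $e\in\mathbb C^d$. For $S\subseteq\{1,\dots,j\}$, let $T_S(e)$ be the tensor product with $e^\perp$ in the positions belonging to $S$ and $\mathbb Ce$ in the others. These spaces are mutually orthogonal. Put
$$E_j(e)=\operatorname{Sym}^j\cap\bigoplus_{|S|\le j/20}T_S(e).$$

**Lemma 3.3.** (i) *If $Z\in E_j(e)$ and $Z'\in E_j(e')$, then $|\langle Z,Z'\rangle|\le2^j|\langle e,e'\rangle|^{9j/10}|Z||Z'|$.*

(ii) *Let $k\ge10$ and $\alpha=|\alpha|e$, where $0.9\sqrt k\le|\alpha|\le1.1\sqrt k$. If $h,\nabla h\in\mathcal L^2(\gamma)$, then the squared distance from $(h_j)_j$ to $\bigoplus_{k/2\le j\le2k}E_j(e)$ is at most*
$$\frac{100}k\big(\|\nabla h-\alpha h\|^2+\|h\|^2\big).$$

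**Proof.** (i) Write $Z=\sum Z_S$ and $Z'=\sum Z'_{S'}$. At least $9j/10$ positions lie outside $S\cup S'$, so $|\langle Z_S,Z'_{S'}\rangle|\le|\langle e,e'\rangle|^{9j/10}|Z_S||Z'_{S'}|$. Now use $\sum|Z_S|\le2^{j/2}|Z|$ and the same bound for $Z'$.

(ii) Extend $e=e_1$ to an orthonormal basis $e_1,\dots,e_d$. The normalized symmetrizations of $e_1^{\otimes m_1}\otimes\dots\otimes e_d^{\otimes m_d}$ form an orthonormal basis of $\bigoplus_j\operatorname{Sym}^j$. Let $c_m$ be the coordinates of $h$ in it, and put $m_\perp=m_2+\dots+m_d$. The operator $h\mapsto\sum_l\overline{(e_i)_l}\,\partial_lh$ lowers $m_i$ by one and multiplies by $\sqrt{m_i}$. With $m^+=(m_1+1,m_2,\dots,m_d)$, it follows that
$$\|\nabla h-\alpha h\|^2=\sum_m(m_1+m_\perp+|\alpha|^2)|c_m|^2-2|\alpha|\operatorname{Re}\sum_m\sqrt{m_1+1}\;c_{m^+}\overline{c_m}.$$
Using $2|c_{m^+}c_m|\le|c_{m^+}|^2+|c_m|^2$, we obtain
$$\|\nabla h-\alpha h\|^2+\|h\|^2\ge\sum_m\Big[\big(\sqrt{m_1+1}-|\alpha|\big)^2+m_\perp\Big]|c_m|^2.$$
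If the bracket is at most $k/100$, then $0.64k\le m_1+1\le1.44k$ and $m_\perp\le k/100$. In that case $j=m_1+m_\perp$ lies in $[k/2,2k]$ and the basis vector lies in $E_j(e)$. Markov's inequality completes the proof. □

**Theorem 3.4.** *For every $\eta\in(0,1)$ there is $c_0>0$ with the following property. Let $W\in C^2(\mathbb R^d;\mathbb C)$ and $\beta>0$ satisfy*
$$\|D^2W\|\le\beta,\qquad\mathbb E_\gamma\nabla W=0,\qquad\mathbb E_\gamma D^2W=0.$$
*Put $\Delta=\mathbb E_\gamma|\nabla W|^2$ and $\lambda=\Delta/(\beta^2d)$. If*
$$\beta^{9/5}\le c_0\lambda\qquad\text{and}\qquad1\le n\le(2d)^{-1}e^{c_0\lambda\Delta},$$
*then $|\langle e^W,g\rangle|\le\eta\,\|e^W\|\,\|g\|$ for all $g\in\operatorname{span}_n\mathcal U_\gamma$.*

**Proof.** The Gaussian Poincaré inequality gives $\lambda\le1$. We first choose a small $\varepsilon_1\in(0,1/2]$ depending on $\eta$, and then a much smaller $c_0$. Set
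$$\tau=\varepsilon_1\lambda,\qquad k=\tau\Delta.$$
The hypotheses imply $k\ge\varepsilon_1(\log2)/c_0$ and $\beta\le c_0^{5/9}$. So we may assume that $k$ is as large, and $\beta$ as small, as required in terms of $\eta$. We may also assume that
$$\Delta\ge k\ge10,\qquad\beta\le1/8,\qquad\beta^2\le\tau,\qquad nd\le e^k.$$

Add a constant to $W$ so that $F=e^W$ has norm one. Write $w=\nabla W$ and $U=2\operatorname{Re}W$. The function $|w|$ is $\beta$-Lipschitz, so its variance under $\gamma$ is at most $\beta^2$, and
$$\big\||w|-\sqrt\Delta\big\|\le2\beta. \tag{6}$$

*Step 1: the local coefficients of $F$.* Let $X=ax+bv$, and let $\pi$ be the probability measure $e^{U(X)}d\gamma(x)d\gamma(v)$. The Hessian of $U(X)$ has norm at most $2\beta$, and its gradient has Gaussian mean square at most $4\Delta$. By Lemma 2.1(iii), $\pi$ can be coupled with $\gamma\otimes\gamma$ at root mean square distance at most $4\sqrt\Delta$. Together with (6), this shows that $|w(x)|-\sqrt\Delta$ has norm at most $6\beta\sqrt\Delta$ in $\mathcal L^2(\pi)$. Thus the set
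$$\Omega=\{x:\ 0.9\sqrt\Delta\le|w(x)|\le1.1\sqrt\Delta\}$$
satisfies $\pi(x\notin\Omega)\le C\beta^2$. Since $\Delta\le d$, the coupling also gives $\mathbb E_\pi(|x|^2+|v|^2)\le Cd$, and hence $\mathbb E_\pi|X-x|^2\le C\tau d$. Therefore
$$\iint\big|\nabla_vF(X)-b\,w(x)F(X)\big|^2d\gamma\,d\gamma=\tau\,\mathbb E_\pi|w(X)-w(x)|^2\le C\tau^2\beta^2d=C\varepsilon_1k.$$

For $x\in\Omega$ and $k/2\le j\le2k$, let $Z_j(x)$ be the orthogonal projection of $F_j(x)$ onto $E_j(w(x)/|w(x)|)$. In all other cases put $Z_j(x)=0$. Lemma 3.3(ii) with $\alpha=b\,w(x)$ yields
$$\sum_j\mathbb E_\gamma|F_j(x)-Z_j(x)|^2\le C\big(\beta^2+\varepsilon_1+1/k\big)\le\eta^2/4. \tag{7}$$

*Step 2: decorrelation.* Fix $j\in[k/2,2k]$ and $\rho\in[-1,1]$. Let $x,\xi,v,v'$ be independent standard Gaussian vectors, and put
$$x'=\rho x+\sqrt{1-\rho^2}\,\xi,\qquad X=ax+bv,\qquad X'=ax'+bv'.$$
Each of $x,x',X,X'$ is standard Gaussian and is a $1$-Lipschitz function of $(x,\xi,v,v')$. Let
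$$M(\rho)=\mathbb E\,e^{U(X)+U(X')},$$
and let $\pi_\rho$ have density $e^{U(X)+U(X')}/M(\rho)$ with respect to the Gaussian measure on $\mathbb R^{4d}$. The exponent has Hessian of norm at most $4\beta\le1/2$, and its gradient has Gaussian mean square at most $16\Delta$. Thus $\pi_\rho$ can be coupled with the Gaussian measure at root mean square distance at most $8\sqrt\Delta$.

The Hermite coefficients of $w$ and $\nabla U$ of degrees zero and one vanish. By (3), under the Gaussian measure,
$$|\mathbb E\langle w(x),w(x')\rangle|\le\rho^2\Delta,\qquad|\mathbb E\,\nabla U(X)\cdot\nabla U(X')|\le4\rho^2\Delta. \tag{8}$$

We first bound $M$. The vectors $X,X'$ have correlation $a^2\rho$, and $e^U$ and its gradient belong to $\mathcal L^2(\gamma)$. Differentiating (3) gives
$$(\log M)'(\rho)=a^2\,\mathbb E_{\pi_\rho}\nabla U(X)\cdot\nabla U(X').$$
Under the coupling, each of the two gradients changes by at most $16\beta\sqrt\Delta$ in root mean square. So (8) implies $|(\log M)'|\le C(\rho^2+\beta)\Delta$. As $M(0)=1$, there is an absolute constant $C_1\ge1$ with
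$$M(\rho)\le\exp\big(C_1(\rho^2+\beta^2)\Delta\big). \tag{9}$$

Next let $\tilde w(x)$ be the point nearest to $w(x)$ in the ball of radius $2\sqrt\Delta$ about the origin, and put $J=\langle\tilde w(x),\tilde w(x')\rangle$. This function is $4\beta\sqrt\Delta$-Lipschitz on $\mathbb R^{4d}$. By (6) and (8), its Gaussian mean has modulus at most $\rho^2\Delta+4\beta\sqrt\Delta$. Passing to $\pi_\rho$ changes the mean by at most $32\beta\Delta$. Put $p=9j/5$, so that $p\le4k\le4\Delta$. Lemma 2.1(ii) gives
$$\|J\|_{\mathcal L^p(\pi_\rho)}\le C(\rho^2+\beta)\Delta. \tag{10}$$

For $x,x'\in\Omega$, the normalized vectors $w(x)/|w(x)|$ and $w(x')/|w(x')|$ have inner product of modulus at most $2|J|/\Delta$. Also $|Z_j(x)|^2\le\int e^{U(X)}d\gamma(v)$. Lemma 3.3(i), (9), and (10) now give, under the Gaussian measure,
$$\mathbb E|\langle Z_j(x),Z_j(x')\rangle|^2\le4^jM(\rho)\,\mathbb E_{\pi_\rho}\Big(\frac{2|J|}\Delta\Big)^p\le C^je^{C_1\rho^2\Delta}(\rho^2+\beta)^p. \tag{11}$$
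In the last inequality we used $\beta^2\Delta\le k\le2j$.

*Step 3: comparison with the dimension count.* Take $s=\lceil8C_1\Delta\rceil$ and $\rho=\theta\cdot\theta'$ as in Proposition 3.2. The even moments of $\sqrt s\,\rho$ are at most those of a standard normal variable, so $\mathbb Ee^{s\rho^2/4}\le\sqrt2$. Furthermore,
$$\rho^{2p}\le(8p/s)^pe^{s\rho^2/8}\le(4\tau)^pe^{s\rho^2/8}.$$
Thus the average of (11) over $\rho$ is at most $C^j(\tau+\beta)^{9j/5}$. On the other hand, $R_j\le nd\,(C/\tau)^j$, because $s/j\le C/\tau$. The product of these two bounds is at most
$$nd\,\Big[C\Big(\tau^{4/5}+\frac{\beta^{9/5}}\tau\Big)\Big]^j\le e^{2j}\Big[C\Big(\varepsilon_1^{4/5}+\frac{c_0}{\varepsilon_1}\Big)\Big]^j\le e^{-4j},$$
by the choice of $\varepsilon_1$ and $c_0$. Proposition 3.2 gives $|\mathbb E_\gamma\langle Z_j,g_j\rangle|\le e^{-j}\|g\|$. Finally, by (4) and (7),
$$|\langle F,g\rangle|\le\Big(\frac\eta2+\sum_{j\ge k/2}e^{-j}\Big)\|g\|\le\eta\|g\|.\qquad\square$$

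## 4. Approximation of well-conditioned functions by Gaussian networks

To apply Theorem 3.4, we multiply $f$ by a narrow Gaussian window and rescale. This makes the Hessian small and leaves the number of units unchanged. Conditioning by Gaussian windows is the device underlying Eldan's stochastic localization [6]. The coordinates in each window are chosen by variational Gaussian approximation [16].

For $t>0$ and $y\in\mathbb R^d$, let
$$K_y(x)=(2\pi t)^{-d/4}e^{-|x-y|^2/(4t)}.$$
Then $\int K_y(x)^2dy=1$. If $X\sim\mu$ and $\zeta\sim\gamma$ are independent, then $Y=X+\sqrt t\,\zeta$ has density $y\mapsto\|K_yf\|_{\mathcal L^2}^2$.

The next proposition shows that $f$ stays far from Gaussian in most windows.

**Proposition 4.1.** *Let $f\in\mathcal A_d(\kappa)$, $\delta=\delta(f)>0$, and $0<t\le\delta/(512\kappa)^2$. For every $y$ there are $m\in\mathbb R^d$, a positive definite matrix $S$, a real quadratic $q$, and a function $W_y$ such that*
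$$(K_yf)(m+Sz)=e^{W_y(z)}\,e^{-iq(z)-|z|^2/4} \tag{12}$$
*and*
$$\|D^2W_y\|\le4t,\qquad\mathbb E_\gamma\nabla W_y=0,\qquad\mathbb E_\gamma D^2W_y=0.$$
*Moreover, there is a Borel set $B$ with $\mathbb P(Y\in B)\le2^{15}\kappa^3/(t^2\delta d)$ such that*
$$\mathbb E_\gamma|\nabla W_y|^2\ge2^{-13}\kappa^{-2}\,t^3\delta d\qquad\text{for }y\notin B.$$

**Proof.** Since $\delta\le\kappa$, we have $t\le1/4$. Put $U_y(x)=2\operatorname{Re}V(x)+|x-y|^2/(2t)$. Then $\|D^2U_y-I/t\|\le2$, so $D^2U_y\succeq I/(2t)$.

*Choice of coordinates.* By coercivity, the function
$$(m,S)\mapsto\mathbb E\,U_y(m+S\zeta)-\log\det S$$
attains its minimum over $m\in\mathbb R^d$ and positive definite $S$. At the minimum, $\mathbb E\nabla U_y(m+S\zeta)=0$. Differentiating in $S$ and integrating by parts gives $HS+SH=2S^{-1}$, where $H=\mathbb ED^2U_y(m+S\zeta)$. The unique solution of this equation is $H=S^{-2}$. Hence $\|S^{-2}-I/t\|\le2$, and so
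$$(t/2)I\preceq S^2\preceq2tI,\qquad\|S-\sqrt t\,I\|\le2t^{3/2}. \tag{13}$$

Define $W_y(z)=\log K_y(m+Sz)-V(m+Sz)+iq(z)+|z|^2/4$, so that (12) holds. The two stationarity conditions say that the gradient and Hessian of $\operatorname{Re}W_y$ have Gaussian mean zero. Choose $q$ so that the same holds for $\operatorname{Im}W_y$.

The function $W_y(z)+V(m+Sz)$ is a quadratic. Therefore $D^2W_y$ is $-S\,D^2V(m+Sz)\,S$ minus its mean, and its norm is at most $4t$. Likewise
$$\nabla W_y=-S\,\mathcal R[\nabla V(m+S\,\cdot)], \tag{14}$$
where $\mathcal R$ is the orthogonal projection in $\mathcal L^2(\gamma;\mathbb C^d)$ onto the complement of the affine maps.

*Comparison with isotropic coordinates.* Let $m_0=m_0(y)$ minimize $U_y$. Then $m_0+2t\operatorname{Re}\nabla V(m_0)=y$, so $m_0$ is a $2$-Lipschitz function of $y$. Since $\mathbb E\nabla U_y(m+S\zeta)=0$,
$$|\nabla U_y(m)|=2\big|\mathbb E\operatorname{Re}[\nabla V(m)-\nabla V(m+S\zeta)]\big|\le2\sqrt{2td}.$$
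Strong convexity gives $|m-m_0|\le2t|\nabla U_y(m)|\le6t^{3/2}\sqrt d$. Define the $1$-Lipschitz function
$$r(u)=\big\|\mathcal R[\nabla V(u+\sqrt t\,\cdot)]\big\|_{\mathcal L^2(\gamma)},\qquad u\in\mathbb R^d.$$
By (13) and (14),
$$\|\nabla W_y\|_{\mathcal L^2(\gamma)}\ge\sqrt{t/2}\,\Big(r(m_0(y))-8t^{3/2}\sqrt d\Big). \tag{15}$$

*A lower bound on $r$.* The law of $Y$ has Poincaré constant at most $\kappa+t$. So the law of $N=m_0(Y)$ has Poincaré constant at most $4(\kappa+t)\le5\kappa$.

Let $V_t$ be the convolution of $V$ with $N(0,tI)$. The second Hermite coefficient of $\nabla V(u+\sqrt t\,\cdot)$ is $t\,\nabla^3V_t(u)/\sqrt2$. Thus $|\nabla^3V_t(u)|\le\sqrt2\,r(u)/t$. Put $A'=\mathbb ED^2V_t(N)$, a symmetric matrix of norm at most one. Apply the Poincaré inequality first to $\nabla V_t(u)-A'u$ and then to $D^2V_t$. For a suitable vector $c'$, this gives
$$\|\nabla V_t(N)-A'N-c'\|_2\le5\kappa\,\|\nabla^3V_t(N)\|_2\le\frac{8\kappa}t\,\|r(N)\|_2,$$
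where $\|\cdot\|_2$ denotes the root mean square.

We have $|\nabla V_t-\nabla V|\le\sqrt{td}$ everywhere. By strong convexity and Lemma 2.2,
$$\|N-X\|_2\le2t\,\|\nabla U_Y(X)\|_2\le4t\sqrt{d/2}+2\sqrt{td}\le4\sqrt{td}.$$
As $A'x+c'$ is the gradient of a quadratic,
$$\sqrt{\delta d}\le\|\nabla V(X)-A'X-c'\|_2\le\frac{8\kappa}t\,\|r(N)\|_2+9\sqrt{td}.$$

Put $r_0=t\sqrt{\delta d}/(64\kappa)$. The assumption on $t$ gives $\|r(N)\|_2\ge4r_0$ and $8t^{3/2}\sqrt d\le r_0$. Let $B=\{y:r(m_0(y))<2r_0\}$. We claim that $\mathbb P(Y\in B)\le5\kappa/r_0^2$. This is trivial if $r_0^2\le5\kappa$. Otherwise $\operatorname{Var}r(N)\le5\kappa$ implies $\mathbb Er(N)\ge3r_0$, and the claim follows from Chebyshev's inequality. For $y\notin B$, (15) gives $\mathbb E_\gamma|\nabla W_y|^2\ge tr_0^2/2$. Substituting the value of $r_0$ yields both stated bounds. □

Combining the windows gives the main lower bound.

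**Theorem 4.2.** *For every $\kappa\ge1$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds for all $d$ and all $f\in\mathcal A_d(\kappa)$. If*
$$1\le n\le(2d)^{-1}\exp\big(c\,\delta(f)^7d\big),$$
*then every $g\in\operatorname{span}_n\mathcal U$ satisfies*
$$|\langle f,g\rangle|\le\eta\|g\|_{\mathcal L^2},\qquad\text{and hence}\qquad\|f-g\|_{\mathcal L^2}\ge\sqrt{1-\eta^2}.$$

**Proof.** Write $\delta=\delta(f)$. The hypothesis on $n$ implies $\delta^7d\ge(\log2)/c$. Let $c_0$ be the constant of Theorem 3.4 for $\eta/2$. Take $t=c_1\delta^{5/4}$, with $c_1>0$ depending only on $\kappa$ and $\eta$. Since $\delta\le\kappa$, Proposition 4.1 applies when $c_1$ is small.

For $y\notin B$, the parameters of $W_y$ in Theorem 3.4 satisfy
$$\beta=4t,\qquad\lambda\ge2^{-17}\kappa^{-2}t\delta,\qquad\lambda\Delta\ge2^{-30}\kappa^{-4}c_1^4\,\delta^7d.$$
Since $t^{4/5}=c_1^{4/5}\delta$, we can fix $c_1$ so small that $\beta^{9/5}\le c_0\lambda$. Next choose $c$ so small that $c\le2^{-30}\kappa^{-4}c_0c_1^4$ and
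$$\mathbb P(Y\in B)\le\frac{2^{15}\kappa^3}{c_1^2\delta^{7/2}d}\le\frac{2^{15}\kappa^{13/2}\,c}{c_1^2\log2}\le\frac{\eta^2}4.$$

The map $h\mapsto h(m+Sz)\,e^{iq(z)+|z|^2/4}$ is a constant multiple of a unitary map from $\mathcal L^2$ onto $\mathcal L^2(\gamma)$. It takes $K_yf$ to $e^{W_y}$, and $K_yg$ to an element of $\operatorname{span}_n\mathcal U_\gamma$. So Theorem 3.4 gives
$$|\langle K_yf,K_yg\rangle|\le\frac\eta2\,\|K_yf\|_{\mathcal L^2}\|K_yg\|_{\mathcal L^2}\qquad(y\notin B).$$
Now use $\langle f,g\rangle=\int\langle K_yf,K_yg\rangle\,dy$, and apply the Cauchy–Schwarz inequality on $B$ and on its complement:
$$|\langle f,g\rangle|\le\Big(\frac\eta2+\mathbb P(Y\in B)^{1/2}\Big)\|g\|_{\mathcal L^2}\le\eta\|g\|_{\mathcal L^2}.\qquad\square$$

## 5. Upper bounds in terms of the distance from quadratics

When $\delta(f)$ is small, $f$ is close to a polynomial of low degree times one Gaussian. To treat radial units as well, define for real $V$
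$$\delta_0(f)=\frac1d\min_{b\in\mathbb R,\ c\in\mathbb R^d}\mathbb E_\mu|\nabla V-bx-c|^2.$$

**Theorem 5.1.** *Let $f\in\mathcal A_d(\kappa)$, $\varepsilon\in(0,1)$, and $m=\lfloor24\kappa^2\delta(f)d/\varepsilon^2\rfloor$. There are a Gaussian $\phi=e^{-Q}\in G^*$ of norm one with $D^2Q=\mathbb E_\mu D^2V$, and a polynomial $p$ of degree at most $m$, such that:*

(i) *$\|p\phi\|_{\mathcal L^2}\le1$ and $\|f-p\phi\|_{\mathcal L^2}\le\varepsilon/2$;*

(ii) *$p\phi$ is an $\mathcal L^2$-limit of linear combinations of $\binom{d+m}m$ translates of $\phi$;*

(iii) *$\|p\phi\|_{G^*}^2\le e^m\binom{d+m}m$.*

*If $V$ is real, then $\phi$, $p$, and the weights in* (ii) *are real. In that case* (i)–(iii) *also hold with $\phi$ a multiple of a radial Gaussian, provided $\delta(f)$ is replaced by $\delta_0(f)$.*

**Proof.** (i) Let $A=\mathbb E_\mu D^2V$ and $\bar x=\mathbb E_\mu x$. Choose $Q$ with $\nabla Q=\mathbb E_\mu\nabla V+A(x-\bar x)$. The quadratic attaining $\delta=\delta(f)$ has gradient $\mathbb E_\mu\nabla V+A'(x-\bar x)$ for some $A'$, and Lemma 2.2 gives $\|A-A'\|_{HS}^2\le2\delta d$. The covariance of $\mu$ is at most $\kappa I$. Hence
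$$\mathbb E_\mu|\nabla V-\nabla Q|^2\le(1+\sqrt{2\kappa})^2\delta d\le6\kappa\delta d. \tag{16}$$

By Lemma 2.2, the constant term of $Q$ can be chosen so that $|\phi|^2$ is the normal density with mean $\bar x$ and covariance $\Sigma=(2\operatorname{Re}A)^{-1}\preceq\kappa I$. The function $h(z)=(f/\phi)(\bar x+\Sigma^{1/2}z)$ has norm one in $\mathcal L^2(\gamma)$. By (3) and (16),
$$\sum_jj|h_j|^2=\mathbb E_\gamma|\nabla h|^2\le6\kappa^2\delta d.$$
So $\sum_{j>m}|h_j|^2\le\varepsilon^2/4$. Let $p$ be the Hermite expansion of $h$ truncated at degree $m$, written in the variable $x$.

(ii) Since $A$ is invertible, induction on the degree shows that $p\phi$ is a linear combination of the derivatives $D^\alpha\phi$ with $|\alpha|\le m$. Replace them by forward difference quotients with step $\sigma$, and let $\sigma\to0$. Only the translates $\phi(\cdot+\sigma\alpha)$ with $|\alpha|\le m$ occur.

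(iii) For $\alpha\in\mathbb C^d$, the function $e_\alpha(z)=\exp(\alpha^Tz-\alpha^T\alpha/2)$ has Hermite coefficients $\alpha^{\otimes j}/\sqrt{j!}$ and norm $e^{|\alpha|^2/2}$. Written in the variable $x$ and multiplied by $\phi$, it belongs to $G^*$. Let $u$ be uniform on the unit sphere of $\mathbb C^d$, and put $D_j=\dim\operatorname{Sym}^j$. By unitary invariance, $\mathbb E[\langle h_j,u^{\otimes j}\rangle u^{\otimes l}]$ equals $h_j/D_j$ for $l=j$ and zero otherwise. Hence the component of $h$ of degree $j$ has the integral representation
$$D_j\sqrt{j!/j^j}\;\mathbb E\big[\langle h_j,u^{\otimes j}\rangle\,e_{\sqrt j\,u}\big],$$
with the convention $0^0=1$. Since $\mathbb E|\langle h_j,u^{\otimes j}\rangle|\le D_j^{-1/2}|h_j|$, this component contributes at most $e^{j/2}D_j^{1/2}|h_j|$ to the variation. Sum over $j\le m$, and use the Cauchy–Schwarz inequality and $\sum_{j\le m}D_j=\binom{d+m}m$.

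For the radial statement, replace $A$ by $bI$, where $b=\operatorname{tr}A/d\in[1/(2\kappa),1]$. If $b'$ attains $\delta_0(f)$, then $\|bI-b'I\|_{HS}^2\le\|A-b'I\|_{HS}^2\le2\delta_0(f)d$. So (16) holds with $\delta_0(f)$ in place of $\delta$, and the rest of the proof is unchanged. □

## 6. Tractability of approximation by Gaussian networks

The two preceding sections give the estimate (1).

**Theorem 6.1.** *For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all $d$ and all $f\in\mathcal A_d(\kappa)$ with $\delta=\delta(f)>0$,*
$$\frac1{2d}\exp(c\delta^7d)\le n_\varepsilon(f,\mathcal U)\le n_\varepsilon(f,G^*)\le\exp\big(C\delta\log(2+1/\delta)\,d\big).$$

**Proof.** For the lower bound, apply Theorem 4.2 with $\eta<\sqrt{1-\varepsilon^2}$. For the upper bound, apply Theorem 5.1(i),(ii) and the inequality $\binom{d+m}m\le(e+ed/M)^M$, which holds for every real $M>0$ with $M\ge m$. □

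If $\delta(f)=0$, then $f$ is itself a Gaussian. For sequences of functions we obtain the following criterion.

**Corollary 6.2.** *Fix $\kappa$, and let $f_d\in\mathcal A_d(\kappa)$ for each $d$. The following are equivalent.*

(a) *For some $\varepsilon\in(0,1)$, $n_\varepsilon(f_d,\mathcal U)=e^{o(d)}$.*

(b) *$\delta(f_d)\to0$.*

(c) *For every $\varepsilon>0$, $f_d$ is within $\varepsilon$ of a linear combination of $e^{o(d)}$ translates of one element of $G^*$.*

(d) *For every $\varepsilon>0$, $f_d$ is within $\varepsilon$ of a function whose $G^*$-variation is at most $e^{o(d)}$.*

**Proof.** Theorem 6.1 gives (a)⇒(b), and Theorem 5.1 gives (b)⇒(c) and (b)⇒(d). The implication (c)⇒(a) is immediate, and (d)⇒(a) follows from (2). □

The implication (a)⇒(d) is the converse to the Maurey–Jones–Barron theorem announced in Section 1. For well-conditioned functions, whenever any network of subexponential size achieves a fixed error below one, the variation method also produces networks of subexponential size.

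For the radial networks studied in [11], the quadratic must in addition be isotropic.

**Theorem 6.3.** *Fix $\kappa$, and let $f_d=e^{-V_d}\in\mathcal A_d(\kappa)$ with $V_d$ real. The following are equivalent.*

(a) *For some $\varepsilon\in(0,1)$, $n_\varepsilon(f_d,G)=e^{o(d)}$.*

(b) *$\delta_0(f_d)\to0$.*

(c) *For every $\varepsilon>0$, $f_d$ is within $\varepsilon$ of a linear combination of $e^{o(d)}$ radial Gaussians of one common width.*

**Proof.** Theorem 5.1 gives (b)⇒(c), and (c)⇒(a) is immediate.

Assume (a). There are $\eta>0$ and networks $g\in\operatorname{span}_nG$ of norm one, with $n=e^{o(d)}$, such that $|\langle f_d,g\rangle|\ge2\eta$. By Corollary 6.2, $\delta(f_d)\to0$. Theorem 5.1(i) then gives $p\phi$ of norm at most one, with $\deg p\le m=o(d)$, such that $|\langle p\phi,g\rangle|\ge\eta$.

Let $a_1\le\dots\le a_d$ be the eigenvalues of $A=\mathbb E_\mu D^2V_d$. They lie in $(0,1]$. Put
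$$\Lambda=\sum_{i\le d/2}(a_{d+1-i}-a_i)^2.$$
If $b$ is a median of the eigenvalues, then $\|A-bI\|_{HS}^2\le\Lambda$. By (16),
$$\delta_0(f_d)\le12\kappa\,\delta(f_d)+2\kappa\Lambda/d.$$
It remains to prove that $\Lambda=o(d)$.

Use orthonormal coordinates $\xi_i$, centered at $\bar x$, that diagonalize $A$. For $i\le d/2$ put
$$u_i=(\xi_i+\xi_{d+1-i})/\sqrt2,\qquad v_i=(\xi_i-\xi_{d+1-i})/\sqrt2.$$
If $d$ is odd, include the remaining coordinate in $u$. Regard functions of $(u,v)$ as kernels of integral operators. A radial Gaussian has rank one, so $g$ has rank at most $n$ and trace norm at most $\sqrt n$.

The kernel $\phi$ is a tensor product over the coordinate planes $(u_i,v_i)$ and the possible remaining coordinate. Consider a normalized factor with eigenvalues $a,a'$. A Gaussian integration shows that the sum of the fourth powers of its singular values is
$$\frac{2\sqrt{aa'}}{a+a'}=\Big(1-\frac{(a-a')^2}{(a+a')^2}\Big)^{1/2}\le e^{-(a-a')^2/8}.$$
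The product Hermite functions in the coordinates $\xi_i$, associated with $\phi$ and of degree at most $m$, form an orthonormal set of size $\binom{d+m}m$ whose span contains $p\phi$. Each differs from $\phi$ in at most $m$ tensor factors. Its squared operator norm is therefore at most $e^{-(\Lambda-m)/16}$. By the duality of the trace and operator norms,
$$\eta^2\le|\langle p\phi,g\rangle|^2\le n\binom{d+m}m\,e^{-(\Lambda-m)/16}.$$
Since $m=o(d)$ and $n=e^{o(d)}$, this forces $\Lambda=o(d)$. □

We give two examples.

**Example 6.4.** Let $A$ be any real symmetric matrix with $\frac14I\preceq A\preceq\frac78I$, and let $f$ be the normalization of
$$\exp\Big(-\tfrac12x^TAx-\tfrac18\sum_{l=1}^d\cos x_l\Big).$$
This function is positive, log-concave, and entire, and $A$ may couple all its variables. The Hessian of $V$ lies between $I/8$ and $I$, so $f\in\mathcal A_d(4)$.

Fix all variables except $x_l$. Then $\partial_lV-\partial_lQ$ is $-\frac18\sin x_l$ plus an affine function of $x_l$. The conditional density of $x_l$ is bounded below by an absolute constant on the interval of length two centered at its mode. By periodicity and compactness, the $\mathcal L^2$-distance from the sine to the affine functions is bounded below uniformly over such intervals. Hence $\delta(f)$ is at least an absolute positive constant, and every fixed relative error below one requires exponentially many units.

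This does not conflict with the absolute error bounds of [11]. Combined with Theorem 4.4(i) of that paper, it shows that for this $f$ the coefficient $k(r,d)\|f\|_{L^{1,r}}$ of $n^{-1/2}$ in that theorem is exponentially large in $d$, for every choice of $r>d/2$.

**Example 6.5.** Let $V=|x|^2/4+\frac i2\sum_l\cos x_l+\text{const}$, normalized so that $\mu=\gamma$. Then $e^{-V}\in\mathcal A_d(1)$, and the argument above bounds $\delta$ below by an absolute constant. Apply Theorem 4.2 to $e^{-V}$ and to its conjugate. The function
$$h(x)=\cos\Big(\tfrac12\sum_l\cos x_l\Big)$$
has $\|h\|_{\mathcal L^2(\gamma)}^2\to1/2$. It follows that every sum $\sum_{j\le n}\sigma_j(q_j(x))$ with terms in $\mathcal L^2(\gamma)$ that approximates $h$ to a fixed relative error below one has $n\ge e^{cd}$ for large $d$. Here the activation functions $\sigma_j$ and the real quadratics $q_j$ are arbitrary. With two hidden layers, $d+1$ cosine units compute $h$ exactly.

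Two questions remain open. First, the exponents in Theorem 6.1 do not match as $\delta\to0$, and we do not expect the power $7$ to be optimal. The theorem separates exponential from subexponential complexity, but for polynomial complexity it gives only the necessary condition $\delta=O((\log d/d)^{1/7})$ and the sufficient condition $\delta=O(1/d)$. Second, some assumption of connectedness such as the Poincaré inequality is needed for a criterion in terms of one quadratic, since a sum of two distant Gaussians needs only two units. We do not know whether (a) and (d) of Corollary 6.2 remain equivalent under the Hessian bound alone.
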